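# A Dichotomy for Uniform Data-Centric Partial Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic partial order reduction partitions the traces of a concurrent program and explores a representative of each class. We ask how coarse the partitioning can be if each class must cost polynomial time, on all architectures and for any number of processes. We answer this for bounded deterministic programs under sequential consistency and for *uniform* equivalences. These keep the order of lock operations and compare traces variable by variable, using one rule that lets reads commute and is closed under renaming, contexts and deletion.

1. Six uniform equivalences can be explored with polynomial delay and polynomial space. Two of them are maximally coarse. One forgets the order of all pairs of writes, and the other forgets the order of all pairs of accesses with equal values.
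2. For every other uniform equivalence, error reachability is NP-hard on programs that have only polynomially many classes.

We prove a corresponding dichotomy for per-variable rules that ignore values and are closed under renaming and deletion. Unless P = NP, the observers equivalence is the coarsest efficient one, and we explore it with polynomial delay and space.

## 1 Introduction

*Stateless model checking.* A stateless model checker searches for errors by running a program under many schedules. Dynamic partial order reduction (DPOR) [13] avoids schedules that are equivalent to ones already covered. Its cost is the number of classes times the work per class. For the Mazurkiewicz equivalence, one can visit each class exactly once [1], even in polynomial space [3, 17].

*Coarser equivalences.* Chalupa, Chatterjee, Pavlogiannis, Sinha and Vaidya [11] based DPOR on the *observation* (or reads-from) equivalence, which records only the write that each read observes. They obtained polynomial time per class on acyclic architectures, and asked which coarser equivalences can be used on cyclic ones. Later algorithms handle every architecture, and some also exploit values [2, 4, 12]. Where they guarantee polynomial time per class, they assume a constant number of processes.

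*The missing boundary.* These works study one equivalence at a time, and do not say where coarsening has to stop. The NP-hardness of realizing a given observation function [11, 14] does not say so either. An exploration chooses its own realization queries, and it may take exponential time whenever there are exponentially many classes.

### 1.1 A Minimal Motivating Example

Let $x$ be initially $0$, and consider three processes with one event each: $w_1$ writes $1$ to $x$, $w_0$ writes $0$, and $r$ reads $x$. The read returns $0$ in four traces, no two of which are Mazurkiewicz equivalent:

$$t_1=r\,w_1w_0,\qquad t_2=r\,w_0w_1,\qquad t_3=w_0\,r\,w_1,\qquad t_4=w_1w_0\,r.$$

We might merge $t_1$ with $t_2$, since nobody observes the writes. We might merge $t_2$ with $t_3$, since $w_0$ does not change $x$. We might merge $t_3$ with $t_4$, since $r$ observes the same write.

All three merges are sound. We show that, once it is applied uniformly, either of the first two admits efficient exploration. The first two together do not, and neither does the third alone, unless P = NP.

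### 1.2 Our Contributions

Throughout, programs are bounded, deterministic and sequentially consistent, and the number of processes is part of the input.

**A classification.** We determine all uniform equivalences that admit polynomial time per class, assuming P ≠ NP (Theorem 1). There are exactly six, and the coarsest are the *type-order* and *value-order* equivalences. On some programs both are exponentially more succinct than the observation equivalence.

**An optimal exploration.** One algorithm explores all six with polynomial delay and polynomial space (Section 5). The exponents are absolute constants. The architecture is arbitrary, and the program may use locks and may deadlock.

**A matching lower bound.** For every other uniform equivalence, no algorithm decides error reachability in time polynomial in the program size and the number of classes, unless P = NP (Section 4). This includes stateful and symbolic algorithms.

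**Value-blind and mixed rules.** Section 6 classifies value-blind per-variable rules that are closed under renaming and deletion. The observers equivalence [7] is the coarsest efficient one, unless P = NP. That section also shows that using type-order on some variables and value-order on others is hard.

## 2 Preliminaries

### 2.1 Concurrent Computation Model

A program has processes $p_1,\dots,p_k$, shared variables with initial values, and locks that are initially free. Variables and locks are *locations*. Values come from a fixed totally ordered domain containing $0$ and $1$.

The past events of a process determine its next instruction. It reads a variable, writes a variable, acquires a lock, releases a lock that it holds, or stops, possibly in an error state. An acquire is enabled only when the lock is free. *Error reachability* asks whether some process can reach an error state.

The number $n$ bounds both $k$ and the length of every execution, and simulating one step costs unit time. In lower bounds, programs are explicit and loop-free, and $n$ is their size.

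### 2.2 Traces

An *event* consists of a process, a position in that process, an instruction, and the value read or written. Lock events have value $0$. A *trace* is a sequence of events executable under sequential consistency. It is *maximal* if no process is enabled after it.

To *explore* an equivalence is to output exactly one trace from each class of maximal traces. The *delay* is the longest time that the algorithm runs without an output.

**Histories.** A *history* is a word over letters $r_p(a)$ and $w_p(a)$, which denote a read and a write of value $a$ by process $p$. The accesses of a trace $t$ to a variable $x$ form a history $t|x$. A history is *legal from $c$* if each read has the value of the last earlier write, or $c$ if there is none. It *leaves* the value of its last write, or $c$ if there is none.

Two histories are *similar* if they have the same projection on each process. We then identify their events in the obvious way. A pair of events is *reversed* if the two histories order it differently. The events of a reversed pair belong to different processes.

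## 3 Uniform Trace Equivalences

### 3.1 Rules and the Dichotomy

A *rule* gives, for each value $c$, an equivalence $\approx_c$ on the histories legal from $c$. It relates only similar histories, and it satisfies $r_p(c)r_q(c)\approx_c r_q(c)r_p(c)$. It also has three closure properties.

1. **Renaming.** It is invariant under permutations of process names and of values, including the initial value.
2. **Contexts.** Suppose that $h\approx_c h'$, that $uhv$ and $uh'v$ are legal from $d$, and that $u$ leaves $c$. Then $uhv\approx_d uh'v$.
3. **Deletion.** If $h\approx_c h'$, and deleting the same events from both gives histories legal from $c$, then these are related by $\approx_c$.

A rule induces a *uniform equivalence* on traces. Two traces are equivalent if they have the same events, order the operations on each lock alike, and have related histories on each variable, from its initial value. Equivalent traces reach the same local states. A rule need not be generated by swaps, and we do not assume that it is computable.

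**Kinds of conflicts.** Two accesses to a variable *conflict* if at least one is a write. According to their types and to whether their values are equal, the pair has one of the *kinds*

$$\mathsf{WW}^{=},\quad \mathsf{WW}^{\ne},\quad \mathsf{RW}^{=},\quad \mathsf{RW}^{\ne}.$$

For a set $\Phi$ of kinds, let $\approx^\Phi$ relate two similar legal histories when every reversed conflicting pair has its kind in $\Phi$. This is a rule. The empty set gives the Mazurkiewicz equivalence, and the full set gives the coarsest rule. The *type-order* and *value-order* equivalences are given by

$$\mathsf T=\{\mathsf{WW}^{=},\mathsf{WW}^{\ne}\},\qquad \mathsf V=\{\mathsf{WW}^{=},\mathsf{RW}^{=}\}.$$

**Theorem 1 (Dichotomy).** *Let $\approx$ be a rule.*

1. *If $\approx$ is one of the six rules $\approx^\Phi$ with $\Phi\subseteq\mathsf T$ or $\Phi\subseteq\mathsf V$, its equivalence can be explored on every program with $O(n^9)$ delay and polynomial space.*
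2. *Otherwise, error reachability is NP-hard on programs with Boolean variables and no locks whose maximal traces form $O(n^6)$ classes.*

### 3.2 Exponential Succinctness

We write $x\leftarrow c$ for a write. The *test* $x?c$ reads $x$ and stops the process, without error, unless the value is $c$. In all our examples and reductions, variables are initially $0$.

**Example.** Two processes each write $1$ to $x_1,\dots,x_m$ and then set a flag of their own to $1$. A third tests that both flags are $1$ and then reads every $x_i$. There are at least $2^m$ observation classes. Type-order and value-order each have three classes, one for each place where the third process can stop.

**Example.** One process writes $0$ to $x_1,\dots,x_m$. If a second process writes $1$ to these variables in the same order, type-order has one class and value-order has $2^m$. If the second process reads them instead, the two counts are exchanged.

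### 3.3 The Minimal Obstructions

Fix a rule $\approx$. Let $\Phi(\approx)$ be the set of kinds of conflicting pairs that are reversed between some two related histories.

**Lemma 2.** *If $h\approx_c h'$ and their restrictions to a set $S$ of events are both legal from $d$, then $h|S\approx_d h'|S$.*

*Proof.* By closure under contexts, $w_p(c)h\approx_d w_p(c)h'$. Delete everything outside $S$. ∎

**Lemma 3.** *Suppose two histories legal from $c$ differ by swapping adjacent events of different processes. If both events are reads, or their kind is in $\Phi(\approx)\setminus\{\mathsf{RW}^{\ne}\}$, then the histories are related.*

*Proof.* For two reads, use the definition of a rule and closure under contexts. Otherwise, take related histories that reverse a pair of the given kind, and restrict them to that pair by Lemma 2. For two writes, this relates the two orders from every initial value. For a read and a write of value $a$, it relates them from $a$, the only value from which both orders are legal. Now apply renaming and contexts. ∎

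**Lemma 4.** *Let $\Phi\subseteq\mathsf T$ or $\Phi\subseteq\mathsf V$, and let $h\approx^\Phi_c h'$. Then $h$ can be turned into $h'$, through legal histories, by swapping adjacent reversed pairs. If $\Phi\subseteq\mathsf V$, every reversed pair has equal values.*

*Proof.* Swapping an adjacent reversed pair removes that reversal and creates no other. By induction on the number of reversals, it suffices to make progress when $h\ne h'$.

Let $\Phi\subseteq\mathsf T$. Write $h=\alpha z\beta\gamma$ and $h'=\alpha'z\gamma$, where $\gamma$ is the longest common suffix. Every event of $\beta$ is reversed with $z$, so it has the type of $z$. Move $z$ to the right through $\beta$. Permuting a block of reads preserves legality. A block of writes keeps its last write until the final swap, after which $\gamma$ follows $z$ as it does in $h'$.

Let $\Phi\subseteq\mathsf V$. Write $h=\gamma\beta z\alpha$ and $h'=\gamma z\alpha'$, where $\gamma$ is the longest common prefix, and let $a$ be the value of $z$. If $z$ is a write, every event of $\beta$ conflicts with it and so has value $a$. If $z$ is a read, then $\gamma$ leaves $a$ and all writes of $\beta$ have value $a$, so the reads of $\beta$ do too. In both cases, moving $z$ to the left through $\beta$ preserves legality and swaps only events of equal value. ∎

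**Lemma 5.** *Every rule other than the six in Theorem 1 satisfies one of the following.*

- **(J)** $w_q(1)\,w_p(0)\,r_{p'}(0)\approx_0 w_p(0)\,r_{p'}(0)\,w_q(1)$, *where $q\notin\{p,p'\}$. We call this (J1) if $p=p'$ and (J2) otherwise.*
- **(K)** $w_q(1)\,w_{q'}(0)\,r_p(0)\approx_0 r_p(0)\,w_q(1)\,w_{q'}(0)$, *where $p\notin\{q,q'\}$. We call this (K1) if $q=q'$ and (K2) otherwise.*
- **(L)** *Both $\mathsf{WW}^{\ne}$ and $\mathsf{RW}^{=}$ belong to $\Phi(\approx)$.*

*Proof.* Put $\Phi=\Phi(\approx)$. Suppose that (L) fails and $\mathsf{RW}^{\ne}\notin\Phi$. Then $\Phi\subseteq\mathsf T$ or $\Phi\subseteq\mathsf V$. The rule is contained in $\approx^\Phi$ by definition, and contains it by Lemmas 3 and 4. So it is one of the six.

Now suppose that $\mathsf{RW}^{\ne}\in\Phi$. After renaming values, there are related histories $h,h'$, a read $r$ of $0$ and a write $w$ of $1$, with $r$ before $w$ in $h$ and after it in $h'$. In $h'$, some write $v$ of $0$ lies between $w$ and $r$.

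By Lemma 2, $wvr$ is related from $0$ to one of $vrw$, $rwv$ and $rvw$. The first case is (J) and the second is (K). In the third, $r$ and $v$ are reversed, so $\mathsf{RW}^{=}\in\Phi$. Lemma 3 gives $rvw\approx_0vrw$, and hence (J). ∎

### 3.4 Solution Overview

Each obstruction lets a process that only writes remember one bit about the schedule, without the bit appearing in the class. Section 4 stores a truth assignment in such bits.

For the six remaining rules, Section 5 gives every class a canonical schedule. These schedules arrange the maximal classes in a tree that can be traversed without storing it.

## 4 The Hardness of Exploring Other Equivalences

We prove Theorem 1(2). Fix one of the five cases of Lemma 5. By renaming, the identity in (J) or (K) holds for all processes with the same pattern of equalities.

### 4.1 Implication Gadgets

A *gadget* has its own variables, its own *writer* process, and four code fragments $A,B,C,D$, called *ports*, which other processes execute. We number the writer's instructions $1,2,\dots$, and write $P<Q$ when all events of $P$ precede all events of $Q$.

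| Case | $A$ | $B$ | $C$ | $D$ | Writer |
|---|---|---|---|---|---|
| J1, J2 | y←0 | f?0 | y?0 | g?1 | f←1; y←1; g←1 |
| K1 | f?1 | y?0 | g?0 | z?0 | y←1; f←1; z←1; y←0; g←1; z←0 |
| K2 | y←1; f?0 | y?0 | f?1; z←0 | z?0 | z←1; f←1; y←0 |
| L | f?1 | y←1 | g?0 | y?0 | y←0; f←1; g←1; y←0 |

**Lemma 6.**

1. *Suppose all four ports are executed, their tests succeed, and $A,B$ both precede $C,D$. Then $A<B$ implies $C<D$.*
2. *The writer's instructions can be inserted into each of the orders $ABCD$, $BACD$ and $BADC$ so that all tests succeed.*

*Proof.* For the first part, assume $A<B$.

- (J) The flag tests give $A<B<1<2<3<D$. Since $C$ follows $A$ and reads $0$, we have $C<2<D$.
- (K1) We have $1<2<A<B$. Since $B$ reads $0$, we get $4<B$ and hence $3<D$. Since $D$ reads $0$, we get $6<D$. The test in $C$ gives $C<5<6<D$.
- (K2) Since $B$ follows $A$ and reads $0$, we get $3<B$ and hence $1<D$. Since $D$ reads $0$, it follows the write that ends $C$.
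- (L) We have $1<2<A<B<D$. Since $D$ reads $0$, we get $4<D$. The test in $C$ gives $C<3<4<D$.

For the second part, use these schedules.

| Case | $ABCD$ | $BACD$ | $BADC$ |
|---|---|---|---|
| J | ABC123D | B123ACD | B123ADC |
| K1 | 1234ABC56D | B12ACD3456 | B12ADC3456 |
| K2 | A123BCD | BA123CD | BAD123C |
| L | 12ABC34D | B12ACD34 | B12ADC34 |

∎

### 4.2 The Reduction

Take a CNF formula with three literals per clause. Replace each variable $X$ by copies $X^1,X^2,X^3$, and use copy $j$ in position $j$ of every clause. Add the clauses

$$\neg X^1\lor X^2,\qquad \neg X^2\lor X^3,\qquad \neg X^3\lor X^1.$$

The resulting formula $\varphi$ is equisatisfiable with the original, and the literals of each clause have distinct superscripts.

Create a gadget for each occurrence $o$ of a literal, and six *reader* processes $R_j^+,R_j^-$ for $j=1,2,3$. The *home* of $X^j$ is $R_j^+$, and the home of $\neg X^j$ is $R_j^-$. The *host* of an occurrence of a literal $\lambda$ is the home of $\lambda$, except in case (J2), where it is the home of $\neg\lambda$.

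The readers execute four stages.

1. **Variables.** Go through the variables of $\varphi$ in a fixed order. For each literal $\lambda$ of the current variable, the home of $\lambda$ executes a block. The block consists of $A_o$ for all occurrences $o$ of $\lambda$, followed by $B_o$ for all occurrences $o$ of $\neg\lambda$.
2. **Barrier.** There is a fresh flag for each ordered pair of distinct readers. Each reader sets its five outgoing flags to $1$, then tests that its five incoming flags are $1$.
3. **Clauses.** Go through the clauses in a fixed order. For a clause with occurrences $o_1,\dots,o_m$, the host of $o_i$ executes the block $D_{o_{i-1}};C_{o_i}$. Indices are modulo $m$.
4. **Error.** The readers execute a second barrier. A reader that passes it enters an error state.

The program has size linear in that of $\varphi$. In each gadget, $A$ and $B$ belong to different readers, and so do $C$ and $D$. The ports $A$ and $C$ belong to the same reader in (J1) and to different readers in (J2).

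**Lemma 7.** *An error is reachable if and only if $\varphi$ is satisfiable.*

*Proof.* In a trace that reaches an error, all ports have succeeded, and all ports of stage 1 precede all ports of stage 3. For each variable, make false the literal whose $A$-ports finish first. Its $B$-ports come after the $A$-ports of the opposite literal. So each occurrence $o$ of a false literal has $A_o<B_o$, and hence $C_o<D_o$ by Lemma 6. A falsified clause would give $C_{o_i}<D_{o_i}<C_{o_{i+1}}$ for all $i$, which is a cycle.

Conversely, take a satisfying assignment. For each variable in turn, run the block of its false literal and then that of its true literal. False occurrences get the order $AB$, and true ones get $BA$. Run the barrier.

For each clause in turn, choose a true occurrence $o_i$ and run the blocks of the hosts of $o_{i+1},\dots,o_{i+m}$ in this order. Every occurrence except $o_i$ gets the order $CD$. Thus each gadget has one of the three orders of Lemma 6. Gadgets share no variables, so their writers can be inserted independently. Finally, run the second barrier. ∎

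**Lemma 8.** *The maximal traces form $O(n^6)$ classes.*

*Proof.* In a maximal trace every writer finishes, and each reader finishes or stops at a failed test. Values are Boolean, so the six stopping points determine the set of events. Fix one of these at most $(n+1)^6$ sets.

At most six gadgets contain a failed test. Together they have a bounded number of events, so they contribute a constant factor. We show that, for every other variable, all possible histories are related.

A barrier flag, or a variable $f$ or $g$, has at most one write, of value $1$, and at most one read of each value. Its history is therefore determined.

For $y$ and $z$, we name each event by its port or instruction number. Recall that $C$ or $D$ occurs only after both $A$ and $B$ have completed. The following list covers all cases with more than one possible history.

- (J) If $C$ occurs, the history of $y$ is $2AC$ or $AC2$. These are related by (J). If $A$ occurs without $C$, it is $2A$ or $A2$, and these are related by deleting the read from (J).
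- (K1) If $B$ occurs, the history of $y$ is $B14$ or $14B$. If $D$ occurs, the history of $z$ is $D36$ or $36D$. Both pairs are instances of (K1).
- (K2) If $A$ occurs, its successful test gives $A<3$. If $B$ also occurs, the history of $y$ is $BA3$ or $A3B$, an instance of (K2). If $B$ occurs without $A$, it is $B3$ or $3B$, and these are related by deletion. If $C$ occurs, its test gives $1<C$. If $D$ also occurs, the history of $z$ is $D1C$ or $1CD$, again an instance of (K2).
- (L) If $D$ occurs, the history of $y$ is one of $B1D4$, $B14D$, $1B4D$. If $B$ occurs without $D$, it is one of $B14$, $1B4$, $14B$. In both lists, consecutive histories are related by Lemma 3. ∎

Lemmas 5, 7 and 8 prove Theorem 1(2).

## 5 Exploration with Polynomial Delay and Space

We treat type-order and value-order together, as cases $\mathsf T$ and $\mathsf V$. The other four rules follow at the end. In this section, a *class* may consist of non-maximal traces.

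### 5.1 Realizing Classes

The *colour* of a variable access is its type in case $\mathsf T$ and its value in case $\mathsf V$. Every lock event has a colour of its own. Two events are *dependent* if they belong to the same process, or have the same location and different colours.

Two traces are equivalent exactly when they have the same events and order all dependent pairs alike. In case $\mathsf V$, this uses the last sentence of Lemma 4. We represent a class $G$ by its events and this orientation $\to$ of the dependent pairs.

The events on a location split into maximal consecutive blocks of one colour, called *runs*. The sequence of runs, viewed as sets, depends only on the class. In case $\mathsf V$, a run is *initial* if it is the first run of a variable and has that variable's initial value.

A linearization of a class is a trace exactly when the following condition holds.

- ($\mathsf T$) Every run of writes that is followed by a run of reads ends with a write of the value of those reads.
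- ($\mathsf V$) Every non-initial run of a variable begins with a write.

These are AND/OR precedence constraints, for which a greedy algorithm is standard [20].

**Lemma 9.** *Given a class $G$ and a set $Q$ of ordered pairs of its events, we can find a trace in $G$ that respects $Q$, or report that none exists, in $O(n^2)$ time.*

*Proof.* In case $\mathsf V$, build the trace from the left. An event may be placed once its predecessors under $\to$ and $Q$ are placed, unless it is a read that would begin a non-initial run.

In case $\mathsf T$, build the trace from the right. An event may be placed once its successors are placed, unless it would end its run in violation of ($\mathsf T$).

In both cases, placing an event never prevents placing another. If a solution exists, its first unplaced event in the direction of construction can always be placed. Counting unplaced neighbours gives the time bound. ∎

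**Extensions.** An event $e$ *extends* $G$ if $te$ is a trace for some $t\in G$. The class $G+e$ of $te$ is obtained by putting $e$ after all events dependent with it.

All traces of $G$ enable the same processes, so $G$ is maximal exactly when it has no extension. In case $\mathsf V$ they also end in the same state, so each enabled process has one extension.

In case $\mathsf T$, a read may have several possible values when the last run of its variable consists of writes. We find them by using Lemma 9 to try each write as the end of that run. There are at most $n^2$ extensions, and we can list them in $O(n^3)$ time.

### 5.2 Prefixes and Schedules

Let $I$ be a set of events of $G$. An event $g\notin I$ is *ready at $I$* if $I$ contains all its $\to$-predecessors. In case $\mathsf V$, if $g$ is a read in a non-initial run, we also require $I$ to contain a write of that run. Adding other events to $I$ preserves readiness.

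A *prefix* of $G$ is a set that can be listed so that each event is ready at the set of earlier ones. A union of prefixes is a prefix. We give a prefix the edges induced by $G$.

The runs of a prefix are its nonempty intersections with the runs of $G$. On each location, only the last of them can be incomplete. Hence readiness within a prefix agrees with readiness in $G$, and a prefix of a prefix is a prefix.

**Lemma 10.** *Every prefix $I$ of $G$ is a class, and every event ready at $I$ extends $I$. If $e$ extends $G$, then $G$ is a prefix of $G+e$.*

*Proof.* In case $\mathsf V$, a listing as above is a trace. It follows each process and each lock without gaps, completes each run before starting the next, and begins every non-initial run with a write.

In case $\mathsf T$, take $t\in G$. The subsequence $t|I$ is a trace, since it follows each process and lock without gaps, and each of its reads retains all earlier writes to its variable. If $g$ is ready at $I$, no event after $g$ in $t|(I\cup\{g\})$ is dependent with it. So $g$ can be moved to the end.

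For the last statement, any trace of $G$ is a suitable listing. ∎

**The schedule of a class.** Give the *slots* $1,2,3,\dots$ to the processes in round-robin order. In each slot, if the owner has an event that is ready at the set placed so far, place it. Otherwise leave the slot empty.

A process has at most one ready event, and some event is ready until all are placed. So the schedule is well defined and uses at most $kn$ slots. Write $\operatorname{slot}_G(g)$ for the slot of $g$, and $G_{<s}$ for the prefix placed before slot $s$.

For an extension $e$ of $G$, put $\operatorname{time}(G,e)=\operatorname{slot}_{G+e}(e)$. The schedules of $G$ and $G+e$ agree until $e$ is placed. Thus $\operatorname{time}(G,e)$ is the first slot $i$ of the process of $e$ such that $e$ is ready at $G_{<i}$. Extensions by the same process have the same time, because readiness ignores values in case $\mathsf T$.

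**Lemma 11.** *Let $A$ be a prefix of $D$.*

1. *For every $g\in A$, we have $\operatorname{slot}_D(g)\le\operatorname{slot}_A(g)$.*
2. *The two schedules agree until that of $D$ first places an event $g\notin A$. If this happens in slot $i$, then $g$ extends $A$ and $\operatorname{time}(A,g)=i$.*

*Proof.* By induction on $i$, we have $A_{<i}\subseteq D_{<i}$. Indeed, an event placed by $A$ in slot $i$ is already in $D_{<i}$ or is ready at it. This gives the first part.

For the second, as long as both schedules have placed the same set, the same events of $A$ are ready in both. The event $g$ is ready at $A_{<i}$, hence at $A$, and it was not ready in any earlier slot of its process. ∎

**Completion.** Order the extensions of a class by time, and then by value. There are no ties. Let $\operatorname{next}(G)$ be the least extension, and let $\operatorname{comp}(G)$ be the maximal class obtained by repeatedly adding the least extension. This takes $O(n^4)$ time, and $G$ is a prefix of $\operatorname{comp}(G)$.

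### 5.3 A Tree on the Maximal Classes

We use reverse search [8]. Defining a parent through the shortest prefix that completes to a given solution follows the enumeration of maximal cliques [18].

The *root* is $\operatorname{comp}(\emptyset)$. For any other maximal class $C$, let $s$ be the least slot with $\operatorname{comp}(C_{<s+1})=C$. By minimality, this slot holds an event $e$. Put

$$A=C_{<s},\qquad f=\operatorname{next}(A).$$

Then $C=\operatorname{comp}(A+e)$, and $f\ne e$ by minimality of $s$. The schedules of $A$ and $A+e$ are initial parts of the schedule of $C$. In particular,

$$\operatorname{time}(A,f)\le\operatorname{time}(A,e)=s.$$

The next lemma shows that every process passed over in $A$ is waiting on one location.

**Lemma 12.** *Let $g$ extend $A$ with $\operatorname{time}(A,g)<s$. Then $g$ and $e$ belong to different processes, have the same location, and have different colours.*

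*Proof.* First, every extension of $A+e$ has time greater than $s$. It suffices to check the least extension $g_0$, if there is one. Since $A+e+g_0$ is a prefix of $C$, Lemma 11(1) gives

$$\operatorname{time}(A+e,g_0)\ge\operatorname{slot}_C(g_0)>s.$$

The events $g$ and $e$ have different times, so they belong to different processes. Suppose that they are not dependent. Then they do not use the same lock, so the process of $g$ is still enabled after $e$. Let $g'$ be an extension of $A+e$ by that process.

In case $\mathsf T$, $g'$ has the same instruction as $g$, and hence the same predecessors. In case $\mathsf V$, $e$ does not change a value read by $g$. So $g'=g$, its predecessors are unchanged, and its run can only have gained $e$.

Let $i=\operatorname{time}(A,g)$. In both cases $g'$ is ready at $(A+e)_{<i}=A_{<i}$. Thus $\operatorname{time}(A+e,g')\le i<s$, a contradiction. ∎

**The parent.** We distinguish three cases.

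- **(a)** $\operatorname{time}(A,f)=s$. Put $\operatorname{parent}(C)=\operatorname{comp}(A+f)$.
- **(b)** $\operatorname{time}(A,f)<s$, and $f$ starts a new run in $A+f$. Again put $\operatorname{parent}(C)=\operatorname{comp}(A+f)$.
- **(c)** $\operatorname{time}(A,f)<s$, and $f$ joins a run of $A$. Let $e'$ be the least extension of $A+f$ by the process of $e$. Put $\operatorname{parent}(C)=\operatorname{comp}(A+f+e')$.

In case (c), the common location of $e$ and $f$ is a variable, since runs of locks are singletons. So $e'$ exists. It also has the colour of $e$. This is immediate in case $\mathsf T$. In case $\mathsf V$, the value of $e$ differs from that of $f$, which is the current value, so $e$ is a write and $e'=e$. Hence $e'$ starts the run after that of $f$.

**Lemma 13.** *Taking parents leads from every maximal class to the root.*

*Proof.* Associate with a class the word of length $kn$ whose $i$-th letter is the value placed in slot $i$, or $\infty$ if that slot is empty. We show that $D=\operatorname{parent}(C)$ has a lexicographically smaller word than $C$. This suffices, as there are finitely many classes.

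Let $i$ be the first slot in which $D$ places an event $g\notin A$. Since $A+f$ is a prefix of $D$, Lemma 11 gives

$$i\le\operatorname{slot}_D(f)\le\operatorname{time}(A,f)\le s.$$

The schedules of $D$, $A$ and $C$ agree before slot $i$.

If $i<s$, the process of $g$ has already placed all its events of $A$. So slot $i$ is empty in $C$ and nonempty in $D$. If $i=s$, then $g=f$, and $f$ and $e$ have the same time. Since $f$ is the least extension and $f\ne e$, it has the smaller value. ∎

**Finding the children.** For a location $x$ and a set $X$ of events on $x$, let $D[x,X]$ be the largest prefix of $D$ whose events on $x$ all lie in $X$. It exists by closure under union. We compute it by adding ready, permitted events for as long as possible.

For an event $f$ of $D$ on location $x_f$, let $X_f$ be the union of the runs of $x_f$ before the run of $f$. Let $Y_f$ consist of $X_f$ and the run of $f$, without $f$ itself. Define

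$$\mathcal J(D)=\{D\}\cup\{D[x_f,X_f],\ D[x_f,Y_f] : f\in D\}.$$

**Lemma 14.** *If $\operatorname{parent}(C)=D$, then $C=\operatorname{comp}(J_{<s}+e)$ for some $J\in\mathcal J(D)$, some slot $s$, and some extension $e$ of $J_{<s}$.*

*Proof.* Take $A,e,s,f$ from the definition of the parent. We find $J\in\mathcal J(D)$ such that $A$ is a prefix of $J$, and every event of $J$ that extends $A$ has time at least $s$. Lemma 11(2) then gives $J_{<s}=A_{<s}=A$, as required.

In case (a), every extension of $A$ has time at least $s$, so take $J=D$.

Otherwise, $e$ and $f$ have a common location $x$. Let $X$ be the set of events of $A$ on $x$. In case (b), $X=X_f$. In case (c), the event $e'$ closes the run of $f$, so $X=Y_f$. Thus $J=D[x,X]$ belongs to $\mathcal J(D)$ and has $A$ as a prefix. No event of $J\setminus A$ is on $x$, so Lemma 12 gives the bound on times. ∎

### 5.4 The Exploration Algorithm

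**Algorithm 1.** Call $\operatorname{Explore}(\text{root},0)$, where $\operatorname{Explore}(D,b)$ does the following.

1. If $b=0$, output a trace of $D$.
2. Compute all candidates $\operatorname{comp}(J_{<s}+e)$ of Lemma 14. Keep the non-root candidates whose parent is $D$, remove duplicates, and sort them in a fixed order.
3. Call $\operatorname{Explore}(C,1-b)$ for each remaining $C$.
4. If $b=1$, output a trace of $D$.

*Proof of Theorem 1(1).* By Lemma 13, the parent relation is a tree on the maximal classes. By Lemma 14, step 2 finds exactly the children of $D$. So every maximal class is output once.

There are $O(n)$ choices of $J$, each with $O(n)$ distinct prefixes $J_{<s}$, and each prefix has at most $n^2$ extensions. Computing a parent takes $O(n)$ completions. Hence step 2 takes $O(n^9)$ time and polynomial space. We have not tried to reduce this exponent.

No recursion stack is needed. On leaving $C$, recompute its parent and that parent's list of children, and continue after $C$. Only the current class and the bit $b$ persist.

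Alternating the position of the output is a standard way to bound the delay [21]. An entry without output is followed by an entry into a child or by an exit from the same node, and both produce an output. An exit without output, except at the root, is followed by an entry into a sibling or by an exit from the parent, and both produce an output. The delay is therefore $O(n^9)$.

Finally, let $\Phi$ be a proper subset of $\mathsf T$ or of $\mathsf V$, and explore that coarser equivalence. Inside one of its classes, the classes of $\approx^\Phi$ correspond to the feasible orientations of the additional conflicting pairs that $\Phi$ keeps in order. Orient these pairs one at a time by depth-first search, and test each choice with Lemma 9. Every feasible partial orientation extends to a complete one. This splits each class with $O(n^4)$ delay and polynomial space. ∎

## 6 Beyond Uniform Equivalences

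### 6.1 Rules That Ignore Values

The observation equivalence is not uniform in our sense, because a context or a deletion can change which write a read observes. It belongs to a parallel family.

A *source rule* is an equivalence on histories with their values erased. It relates only similar histories in which every read observes the same write, or the initial value in both. It is invariant under renaming processes. It is also closed under every deletion that leaves each remaining read with the write it observes. Closure under contexts is not required. A source rule induces a trace equivalence as in Section 3.1.

The coarsest source rule gives the observation equivalence. Also requiring the same order on all conflicting read–write pairs gives the *observers* equivalence of Aronis et al. [7]. It orders two conflicting writes of different processes only when one of them is observed.

**Theorem 15.**

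1. *The observers equivalence can be explored on every program with $O(n^9)$ delay and polynomial space. Every source rule that reverses no read–write pair refines it.*
2. *For every other source rule, error reachability is NP-hard on programs with Boolean variables and no locks whose maximal traces form $O(n^6)$ classes.*

*Proof.* The refinement claim holds by definition. The observers equivalence refines type-order. Inside a type-order class, an observers class is a feasible choice of last write for every run of writes that is followed by reads. Make these choices one run at a time and test them with Lemma 9, as in Section 5.4.

For the second part, let a read $r$ precede a write $w$ in one history and follow it in a related one. Then $r$ observes a write $v\ne w$, the same in both. Deleting all other events relates $vrw$ to $wvr$. Deleting $r$ as well relates $vw$ to $wv$. Up to renaming processes, these are the only identities used in case (J) of Lemma 8. So that reduction applies. ∎

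The lower bound passes to every coarser equivalence, including the reads-value-from equivalence [4]. It also applies to any source rule that merges $w_1r_1w_2r_2$ with $w_2r_2w_1r_1$, the pair that motivates [11].

### 6.2 Different Rules on Different Variables

One might hope to choose the better of type-order and value-order for each variable.

**Theorem 16.** *Suppose each variable is assigned one of $\approx^{\mathsf T}$ and $\approx^{\mathsf V}$. Then error reachability is NP-hard on programs with one reading process and $O(n)$ classes of maximal traces.*

*Proof.* Take a CNF formula. For each literal $\lambda$ of a variable $X$, create a writer. It executes $x_X\leftarrow0$, then $y_K\leftarrow1$ for each clause $K$ containing $\lambda$, and then $f_\lambda\leftarrow1$. The reader executes, in order:

1. all tests $y_K?1$;
2. all writes $x_X\leftarrow1$;
3. all tests $f_\lambda?1$;
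4. all tests $x_X?0$.

It then enters an error state.

In a trace that reaches the error, call $\lambda$ true if its writer wrote $x_X$ before the reader did. By step 1, every clause contains a true literal. By step 4, no variable has two true literals. Conversely, given a satisfying assignment, run the writers of the true literals, then steps 1 and 2, then the other writers, and then steps 3 and 4.

Use $\approx^{\mathsf T}$ on the variables $x_X$ and $\approx^{\mathsf V}$ elsewhere, and fix where the reader stops. A read of $x_X$ follows all writes to it, so all histories of $x_X$ are related. Every other variable has only writes of $1$ and at most one read, which comes first if it returns $0$. Its histories are related too. So each stopping point gives at most one class. ∎

## 7 Related Work

Optimal DPOR for the Mazurkiewicz equivalence is due to Abdulla et al. [1]. TruSt [17] and POP [3] achieve optimality in polynomial space.

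The individual commutations in our six rules are known. State-dependent independence goes back to Katz and Peled [16] and underlies context-sensitive DPOR [5]. Commuting unobserved writes is the idea of [7]. To our knowledge, no earlier algorithm explores the observers, type-order or value-order equivalence with polynomial delay and space for an unbounded number of processes. Albert et al. [6] combine context-sensitive independence with observers. Case (L) shows that a uniform equivalence containing both commutations cannot be explored in polynomial time per class, unless P = NP.

Known lower bounds concern realizing a given execution [11, 14, 19], constructing small reduced transition systems [15], and counting reads-from classes [22]. Ours hold on programs with polynomially many classes, and cover whole families of equivalences. The two directions of Lemma 9 parallel the min-closed and max-closed cases in the classification of temporal constraint problems by Bodirsky and Kára [9]. The use of linear orders to encode disjunctive choices also goes back to the hardness of serializability [10]. Our proofs do not rely on either result.

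**Comparison with [2, 11, 12].** These algorithms restrict the architecture, fix the number of processes, or treat some processes or edges specially. Our lower bounds use many processes and cyclic architectures, and our rules treat all processes alike. The results are therefore compatible. In particular, the equivalence of [11] for cyclic architectures and the value-happens-before equivalence of [12] lie outside our classification.

## 8 Conclusions

Unless P = NP, type-order and value-order are the two maximal uniform equivalences that admit polynomial time per class on all programs, and the observers equivalence is the coarsest such source rule. In both families, every efficient case can be covered with polynomial delay and space, and every other case is hard already for finding a single error.

We have not implemented the algorithm, and a practical version would need a much smaller exponent. It remains open to classify equivalences that distinguish a process or forget the order of critical sections, and to find the boundary under weak memory.
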